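# How Much Can Augmentation Hurt? Sharp Guarantees from the Symmetry-Breaking Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation can raise test error when inputs have preferred orientations, even if the labels are exactly invariant. Lawrence et al. (2026) measure such preferences by the accuracy $m$ with which a classifier tells a dataset from its augmented copy. We ask what a given value of $m$ guarantees. In their Gaussian ridge model, we study the largest factor $\Psi_G(m)$ by which augmentation over a compact group $G$ can multiply the optimally tuned asymptotic risk, over all dimensions, covariances and invariant targets. For a mirror symmetry this factor is exactly $\sec^2(2\pi m)$ when $m<3/4$, and every group follows the same law to leading order near chance. In general, the factor is finite if and only if $m<1-1/(2r)$, where $r$ is the smallest index of a proper open subgroup. Below this threshold, we also bound the harm of symmetrizing nonlinear predictors on non-Gaussian data, under a small-ball condition. For rotations, every $m<1$ gives a guarantee: $\log\Psi_G(m)$ grows as $(1-m)^{-2/3+o(1)}$ for $SO(2)$ and as $(1-m)^{-1/4+o(1)}$ for $SO(3)$. Along the way, we show that once the penalty is retuned, augmentation can hurt only through bias.

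## 1 Introduction

When labels are invariant under a group, it is standard to augment the training set with transformed inputs, or to average a trained predictor over the group. If the input distribution is also invariant, averaging never increases squared error (Elesedy & Zaidi, 2021). Many datasets are far from invariant, however, because molecules, shapes and images are stored in preferred orientations.

Lawrence et al. (2026) study this *distributional symmetry breaking* in two ways. They define a metric $m(p)$, the accuracy of a classifier that separates the data distribution $p$ from its randomly transformed version. They also analyze Gaussian ridge regression, and exhibit covariances for which augmentation hurts. No theorem connects the metric to the harm.

In this paper, we supply the connection. **If no classifier can beat accuracy $m$, by what factor can augmentation increase the risk?** For a bounded loss, replacing $p$ by its symmetrization changes the risk of a fixed predictor by an additive $O(m-1/2)$. This says little about accurate models, whose risk may be far smaller than that. We seek a multiplicative bound that does not depend on the dimension or on the conditioning of the features.

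The answer depends on the subgroups of $G$. An accuracy of 75% under quarter turns is compatible with arbitrarily large harm. An accuracy of 99% under all rotations is not.

| Group | Harm is bounded exactly when | Worst-case factor $\Psi_G(m)$ |
|---|---|---|
| $C_2$ (mirror) | $m<3/4$ | $\sec^2(2\pi m)$ |
| $C_4$, $S_n$, $O(3)$ | $m<3/4$ | see last row |
| Icosahedral rotations | $m<9/10$ | see last row |
| $SO(2)$ | $m<1$ | $\exp\big((1-m)^{-2/3+o(1)}\big)$ as $m\to1$ |
| $SO(3)$ | $m<1$ | $\exp\big((1-m)^{-1/4+o(1)}\big)$ as $m\to1$ |
| Any nontrivial $G$ | $m<1-1/(2r)$ | $\sec^2(2\pi m)+O((m-\frac12)^3)$ as $m\to\frac12$ |

Our contributions are as follows.

- We prove a sharp comparison between augmented and ordinary ridge regression, governed by a single canonical correlation (Section 4.1).
- We derive the secant law, which converts classifier accuracy into a risk guarantee (Section 4.2).
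- For every compact group, we find the exact accuracy at which all guarantees end (Section 4.3).
- We determine the growth exponents for planar and spatial rotations (Section 4.4).

## 2 Measuring Symmetry Breaking and Harm

Let $G$ be a nontrivial compact metrizable group with Haar probability measure $\mu$, also written $dg$. For $x\sim p$, let $gp$ be the law of $gx$, and let $\bar p=\int gp\,dg$. We take the metric at its ideal value, the best possible accuracy for distinguishing $p$ from $\bar p$:
$$m(p)=\tfrac12+\tfrac12\mathrm{TV}(p,\bar p).$$

**The regression model** Following Lawrence et al. (2026), let $G$ act orthogonally on $\mathbb R^d$, and let $p=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The operator $P_0=\int g\,dg$ projects onto the invariant subspace $V_0$, of dimension $d_0$. Its orthogonal complement is $V_\perp$, and we assume that both are nonzero. We observe $n$ samples with labels $x^\top\beta$ plus independent Gaussian noise of variance $\sigma^2$, where $\beta\in V_0$. We write $|w|$ for the Euclidean norm and $\|w\|_\Sigma^2=w^\top\Sigma w$. The risk of $\hat\beta$ is $\|\hat\beta-\beta\|_\Sigma^2$, averaged over the noise.

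For a penalty $\lambda>0$, let $\kappa>0$ be the unique solution of
$$\lambda=\kappa\big(1-\mathrm{df}_1(\kappa)/n\big),\qquad \mathrm{df}_j(\kappa)=\operatorname{Tr}\big[\Sigma^j(\Sigma+\kappa I)^{-j}\big].$$
The asymptotic risk of ridge regression is
$$\mathsf R(\lambda)=\underbrace{\frac{b}{1-\alpha}}_{\text{bias}}+\underbrace{\frac{\sigma^2\alpha}{1-\alpha}}_{\text{variance}},\qquad b=\kappa^2\beta^\top\Sigma(\Sigma+\kappa I)^{-2}\beta,\qquad \alpha=\frac{\mathrm{df}_2(\kappa)}n. \tag{1}$$
Full augmentation is equivalent to ridge regression on $P_0x$ (Lawrence et al., 2026, Appendix A.3). Its asymptotic risk $\mathsf R_{\rm aug}$ is therefore (1) with $\Sigma$ replaced by its block $S$ on $V_0$. We denote the corresponding quantities by $b_0$, $\alpha_0$ and $\mathrm{df}^0_j$.

The true risks differ from these formulas by $o(1)$ in probability in the proportional regime (Hastie et al., 2022). It suffices that $d/n$ and $d_0/n$ have limits in $(0,\infty)\setminus\{1\}$, that $|\beta|$ and $\sigma$ are bounded, and that the penalties and the spectrum of $\Sigma$ stay in a compact subset of $(0,\infty)$. Our statements about ridge regression are exact statements about (1).

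**Worst-case harm** We define
$$\Psi_G(m)=\sup\ \frac{\inf_{\lambda>0}\mathsf R_{\rm aug}(\lambda)}{\inf_{\lambda>0}\mathsf R(\lambda)}.$$
The supremum runs over all orthogonal representations of $G$, all $\Sigma$ with $m(p)\le m$, and all $n$, $\sigma>0$ and $\beta\in V_0\setminus\{0\}$. Tuning is needed for the question to be meaningful. Without a penalty, augmentation can move a model onto the interpolation threshold even when $m(p)=1/2$ (Lawrence et al., 2026, Fact 1).

## 3 Related Work

**Guarantees for invariant methods** The theorem of Elesedy & Zaidi (2021) covers test-time symmetrization at $m=1/2$. Chen et al. (2020) allow approximately invariant data, at the price of additive terms involving Wasserstein distances. Tahmasebi & Jegelka (2025) and Sverdlov et al. (2026) compare averaging with canonicalization. Klintebäck et al. (2026) bound the asymmetry that remains after finitely many augmentations. We know of no earlier multiplicative risk bound in terms of $m$.

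**When augmentation hurts** The closest work is Lawrence et al. (2026). They show that augmentation can increase ridgeless variance in a model with two covariance eigenvalues, and observe that it lowers the effective penalty there. They also show that test-time symmetrization can be arbitrarily harmful. Other negative results concern PAC learning (Shao et al., 2022) and minimum-norm interpolation (Raghunathan et al., 2020; Khani & Liang, 2021). Lin et al. (2024) and Morisset et al. (2026) analyze general augmentation schemes. The ideas that extra features act as a penalty, and that estimators can be compared at equal effective penalty, appear in Kobak et al. (2020) and Patil & Du (2023).

**Testing for symmetry** The metric is a classifier two-sample test (Lopez-Paz & Oquab, 2017). Chiu & Bloem-Reddy (2023) give kernel tests of invariance. These works concern detection rather than its consequences for risk.

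**Growth in compact groups** Our upper bound for $SO(3)$ uses the solution of the Breuillard–Green problem by Jing et al. (2023), which Machado (2024) generalized. It also uses a standard Fourier argument in the style of Bogolyubov and Gowers (2008), and Cartan's fixed point theorem.

## 4 Theory: From Classifier Accuracy to Risk

We first reduce the harm to one number depending on $\Sigma$, and then determine how large that number can be at a given accuracy. All proofs are in Appendix A.

### 4.1 Retuned augmentation

Let $\rho$ be the top canonical correlation between invariant and non-invariant features:
$$\rho=\max\{u^\top\Sigma v:\ u\in V_0,\ v\in V_\perp,\ \|u\|_\Sigma=\|v\|_\Sigma=1\}.$$
The minimum of $\|u+v\|_\Sigma^2$ over $v\in V_\perp$ and $u\in V_0$ with $\|u\|_\Sigma=1$ is $1-\rho^2$. This gives the classical formula for the norm of an oblique projection,
$$H(\Sigma):=\sup_{w\ne0}\frac{\|P_0w\|_\Sigma^2}{\|w\|_\Sigma^2}=\frac1{1-\rho^2}.$$
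Since $P_0\hat\beta-\beta=P_0(\hat\beta-\beta)$, this is the worst-case harm of symmetrizing a linear predictor at test time. Augmentation produces a different estimator, but the same number governs it.

**Theorem 1.** *Given $\lambda>0$ with effective penalty $\kappa$, let $\lambda'=\lambda+\kappa\big(\mathrm{df}_1(\kappa)-\mathrm{df}^0_1(\kappa)\big)/n$.*

*(i) We have $\lambda'\ge\lambda$. For every $\beta\in V_0$ and $\sigma$, augmented ridge at $\lambda'$ has no more variance than ordinary ridge at $\lambda$, and at most $H(\Sigma)$ times its bias. Hence*
$$\mathsf R_{\rm aug}(\lambda')\le\frac{\mathsf R(\lambda)}{1-\rho^2}.$$
*If $\alpha-\alpha_0\ge\rho^2$, then $\mathsf R_{\rm aug}(\lambda')\le\mathsf R(\lambda)$.*

*(ii) The factor is sharp at every accuracy: $\Psi_G(m)=\sup\{H(\Sigma):m(p)\le m\}$, where the supremum is over all representations and covariances.*

The new penalty $\lambda'$ does not depend on the labels. In particular, retuned augmentation is harmless when $\rho=0$, however anisotropic the non-invariant features are.

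### 4.2 The secant law

Call an action *reversing* if for every $v\in V_\perp$ some $g\in G$ has $gv=-v$. Every action of $C_2$ is reversing. So are the actions of $C_4$ and $SO(2)$ on planar point clouds, and of $O(3)$ on spatial ones, with any number of invariant attributes attached.

**Theorem 2.** *(i) For a reversing action with $m(p)\le m<3/4$, we have $H(\Sigma)\le\sec^2(2\pi m)$. Moreover,*
$$\Psi_{C_2}(m)=\sec^2(2\pi m)\qquad\text{for }\tfrac12\le m<\tfrac34 .$$
*(ii) For every $G$, as $m\downarrow\frac12$,*
$$\Psi_G(m)=1+4\pi^2(m-\tfrac12)^2+O\big((m-\tfrac12)^3\big),$$
*with an absolute implied constant.*

For reversing actions, accuracies of 55%, 62.5% and 70% thus limit the harm to factors of 1.11, 2 and 10.5.

The proof of (i) uses only the classifier $\operatorname{sign}(u^\top x\cdot v^\top x)$. Four ReLU units represent it, because $st>0$ exactly when $|s+t|>|s-t|$. The bound therefore holds even if $m$ is the best accuracy among networks with four hidden units.

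### 4.3 The subgroup threshold

Let $r$ be the smallest index of a proper open subgroup of $G$. Set $r=\infty$ if there is none, as for connected groups. Define
$$m_G=1-\frac1{2r}.$$

**Theorem 3.** *(i) $\Psi_G(m)<\infty$ if and only if $m<m_G$.*

*(ii) Let $p$ be any distribution on a measurable $G$-space, with $m(p)\le m<m_G$. Let $f$ be an invariant target and $\hat f$ any predictor. Suppose that each error $h_g=\hat f\circ g-f$ lies in $L^2(p)$ and satisfies*
$$p\big(|h_g|\le t\|h_g\|_{L^2(p)}\big)\le\omega(t)\quad\text{for all }t>0, \tag{2}$$
*where $\omega(t)\to0$ as $t\to0$. Then $\|h_g\|_{L^2(p)}\le C\|\hat f-f\|_{L^2(p)}$ for every $g$, with $C$ depending only on $m$, $r$ and $\omega$. The error of the symmetrized predictor $\int\hat f\circ g\,dg$ obeys the same bound.*

Condition (2) holds with $\omega(t)=t$ for nonzero linear functions of Gaussian inputs. For nonzero polynomials of degree at most $k$ under a log-concave density, it holds with $\omega(t)=O(kt^{1/k})$ in every dimension (Carbery & Wright, 2001).

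The threshold arises as follows. Accuracy $m$ forces $p$ to overlap $gp$ for a set of transformations of measure nearly $2(1-m)$. Each of these transformations changes risks by a bounded factor. If the set is too large to fit inside a proper subgroup, a bounded number of its elements can be multiplied to reach any transformation.

### 4.4 Rotation groups

For connected groups $m_G=1$, so it remains to ask how quickly the guarantee deteriorates.

**Theorem 4.** *As $m\uparrow1$,*
$$\log\Psi_{SO(2)}(m)=(1-m)^{-2/3+o(1)},\qquad \log\Psi_{SO(3)}(m)=(1-m)^{-1/4+o(1)}.$$

The extremal features for $SO(q+1)$, with $q=1,2$, are symmetric tensors of order $2k$, stretched along one axis. Their harm is exponential in $k$. Tilting the axis by $\theta$ changes about $k^q$ log-variances by $O(k\theta)$ each, so tilts below $k^{-1-q/2}$ cannot be detected reliably. Such tilts make up a fraction of order $k^{-q(q+2)/2}$ of the group. Most of the proof goes into showing that no representation, of any dimension, does substantially worse.

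## 5 Implications for Reported Experiments

We run no new experiments, but the theorems bear on three findings of Lawrence et al. (2026).

**The minimal covariance model** Their analysis and simulations find a larger variance under augmentation when both penalties vanish. By Theorem 1, raising the augmented penalty removes this increase for every covariance. The harm that survives tuning is bias. Ordinary ridge can use a high-variance non-invariant feature as a proxy for an invariant signal that is hard to find among many others.

**Discrete groups** They report accuracies of 86.9% for MNIST under $C_4$ and 95% for crystal descriptions under permutations. Both exceed $m_G=3/4$. Without information about the features, these numbers imply no bound on the harm, even in the Gaussian model. The same holds for every perfectly canonicalized dataset under a finite group acting freely, since its accuracy is $1-1/(2|G|)\ge m_G$.

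**Point clouds** They find high accuracy on both QM9 and ModelNet40, although augmentation mostly helps on the first and hurts on the second. In the Gaussian model, a large $m$ likewise permits harm without implying it. The correlation $\rho$ is more informative, and it also requires no labels. By Theorem 1, augmentation is safe whenever the saved degrees of freedom per sample, $\alpha-\alpha_0$, are at least $\rho^2$.

## 6 Conclusion

The classifier metric gives dimension-free guarantees for augmentation, up to a threshold set by the largest proper open subgroup. Near chance the possible harm is quadratic in the classifier's advantage, with the same constant for every group.

Our ridge results concern the asymptotic risk (1), while those on test-time symmetrization hold at every sample size. Apart from Theorem 2(i), we state them for the optimal classifier, whose accuracy a trained network may not reach. We have not determined whether the exact secant bound holds for all non-reversing actions, nor the lower-order factors in Theorem 4.

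## Appendix A: Theory

- Appendix A.1 compares the two ridge estimators (Theorem 1).
- Appendix A.2 proves the secant law (Theorem 2).
- Appendix A.3 constructs the set of overlapping transformations and proves Theorem 3.
- Appendices A.4 and A.5 prove the lower and upper bounds of Theorem 4.

Throughout, $c$ and $C$ are positive absolute constants, and $\mathrm{ov}(p,p')=1-\mathrm{TV}(p,p')$ is the mass of the largest measure lying below both $p$ and $p'$. The vectors $u,v$ attain the maximum defining $\rho$.

### A.1 Proof of Theorem 1

**Part (i).** By Cauchy interlacing, the $i$th largest eigenvalue of $S$ is at most that of $\Sigma$. Thus $\mathrm{df}^0_j(\kappa)\le\mathrm{df}_j(\kappa)$ for $j=1,2$, and $\lambda'\ge\lambda$. Since $\lambda'=\kappa(1-\mathrm{df}^0_1(\kappa)/n)$, both estimators have effective penalty $\kappa$. Hence $\alpha_0\le\alpha<1$, which proves the variance claim.

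For the bias, write $b=\kappa^2\beta^\top M^{-1}\beta$ and $b_0=\kappa^2\beta^\top M_0^{-1}\beta$, where
$$M=\Sigma+2\kappa I+\kappa^2\Sigma^{-1},\qquad M_0=S+2\kappa I+\kappa^2S^{-1}.$$
Let $H=H(\Sigma)\ge1$. For $z\in V_0$, Cauchy–Schwarz gives
$$z^\top\Sigma^{-1}z=\sup_{w\neq0}\frac{(z^\top P_0w)^2}{\|w\|_\Sigma^2}\le z^\top S^{-1}z\,\sup_{w\ne0}\frac{\|P_0w\|_\Sigma^2}{\|w\|_\Sigma^2}=H\,z^\top S^{-1}z.$$
So $z^\top Mz\le H\,z^\top M_0z$ on $V_0$, and
$$\beta^\top M^{-1}\beta\ge\sup_{0\ne z\in V_0}\frac{(\beta^\top z)^2}{z^\top Mz}\ge\frac1H\beta^\top M_0^{-1}\beta.$$
Therefore $b_0\le Hb$, which together with $\alpha_0\le\alpha$ proves the bias claim. Finally, $\mathsf R+\sigma^2=(b+\sigma^2)/(1-\alpha)$, so
$$\mathsf R_{\rm aug}(\lambda')+\sigma^2\le\frac{1-\alpha}{(1-\rho^2)(1-\alpha_0)}\big(\mathsf R(\lambda)+\sigma^2\big).$$
The prefactor is at most one if $\alpha-\alpha_0\ge\rho^2$.

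**Part (ii).** Part (i) gives the upper bound. For the lower bound, fix a representation, a covariance, an integer $\gamma>1$ and $t>0$. Apply an invertible linear map to the invariant features so that $S=tI$. For large $n$, append independent invariant features of variance $t$ until $d_0=\gamma n$. These operations preserve $m(p)$, $\rho$ and $v$. Take $\beta=u$ in the new coordinates, so that $\|\beta\|_\Sigma=1$, and take $\sigma=1$.

At any penalty, the augmented estimator has $\mathrm{df}_1^0<n$, which means $t/(t+\kappa)<1/\gamma$. Hence
$$\mathsf R_{\rm aug}\ge b_0=\Big(\frac{\kappa}{t+\kappa}\Big)^2\ge(1-1/\gamma)^2.$$

For ordinary ridge, take $\lambda=\sqrt t$, so that $\kappa\ge\sqrt t$. By interlacing, all but $\dim V_\perp$ eigenvalues of $\Sigma$ are at most $t$. Thus
$$\alpha\le\mathrm{df}_1/n\le\dim V_\perp/n+\gamma\sqrt t.$$
Letting $n\to\infty$ and then $t\to0$ gives $\alpha\to0$ and $\kappa=\lambda/(1-\mathrm{df}_1/n)\to0$. Moreover, the choice $w=\rho v$ shows that
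$$b\le\kappa\beta^\top\Sigma(\Sigma+\kappa I)^{-1}\beta=\min_w\big(\|w-\beta\|_\Sigma^2+\kappa|w|^2\big)\le1-\rho^2+\kappa|v|^2.$$
The ratio of tuned risks therefore has lower limit at least $(1-1/\gamma)^2H$. Let $\gamma\to\infty$. ∎

### A.2 Proof of Theorem 2

Let $\delta=2m-1$, so that $\mathrm{TV}(p,\bar p)\le\delta$, and let $E=\{x:(u^\top x)(v^\top x)>0\}$. By Sheppard's formula, two centered jointly Gaussian variables with correlation $t$ have the same sign with probability $\frac12+\frac1\pi\arcsin t$. In particular $p(E)=\frac12+\frac1\pi\arcsin\rho$.

**Part (i).** An element that reverses $v$ fixes $u$ and preserves $\bar p$, so $\bar p(E)=\frac12$. Hence $\arcsin\rho\le\pi\delta<\pi/2$, and
$$H(\Sigma)\le\sec^2(\pi\delta)=\sec^2(2\pi m).$$
For equality, let $d=2$, with unit variances and correlation $\rho=\sin(\pi\delta)$, and let $g$ negate the second coordinate. The density of $p-\bar p=(p-gp)/2$ is nonnegative on $E$ and nonpositive elsewhere, so $\mathrm{TV}(p,\bar p)=\delta$. Now apply Theorem 1(ii).

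**Part (ii), upper bound.** Suppose $\delta\le1/4$. Since $\bar p$ is invariant, $\mathrm{TV}(p,gp)\le2\delta$ for every $g$. Put $\tau_g=\|gv\|_\Sigma$. Comparing the laws of $v^\top x$ under $p$ and $g^{-1}p$ gives $\mathrm{TV}(\mathcal N(0,1),\mathcal N(0,\tau_g^2))\le2\delta$, and hence $|\tau_g-1|\le C\delta$.

Let $\rho_g=u^\top\Sigma gv/\tau_g$. Then $|\rho_g|\le\rho$, and $\int\tau_g\rho_g\,dg=0$ because $P_0v=0$. The function $\arcsin t-t$ is increasing, so
$$\pi\big(\bar p(E)-\tfrac12\big)=\int\arcsin\rho_g\,dg\le\arcsin\rho-\rho+\int\rho_g(1-\tau_g)\,dg\le\arcsin\rho-\rho+C\delta\rho.$$
Since $p(E)-\bar p(E)\le\delta$, we obtain $\rho(1-C\delta)\le\pi\delta$. Thus $H(\Sigma)\le1+\pi^2\delta^2+O(\delta^3)$.

**Part (ii), lower bound.** By the Peter–Weyl theorem, $G$ has a nonzero orthogonal representation with no nonzero invariant vector. Take a unit vector $w$ in it, add an invariant coordinate $e_0$, and set $\Sigma=I+t(e_0w^\top+we_0^\top)$ with $0\le t\le1/2$. Then $\rho=t$. Let $p_0$ be the standard Gaussian density. Taylor expansion in the two coordinates involved gives
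$$\big\|p-p_0\,\big(1+t\,(e_0^\top x)(w^\top x)\big)\big\|_{L^1}\le Ct^2.$$
Averaging over $G$ gives $\|\bar p-p_0\|_{L^1}\le Ct^2$. Hence
$$\mathrm{TV}(p,\bar p)=\tfrac t2\,\mathbb E_{p_0}\big|(e_0^\top x)(w^\top x)\big|+O(t^2)=t/\pi+O(t^2).$$
For small $\delta$, some $t=\pi\delta-O(\delta^2)$ is therefore admissible, and it gives the matching bound. ∎

### A.3 Proof of Theorem 3

From now on, $\eta=2(1-m)$, so that $\mathrm{ov}(p,\bar p)\ge\eta$.

**Lemma 1.** *For any distribution $p$ with $\mathrm{ov}(p,\bar p)\ge\eta$ and any $0<\varepsilon<\eta^2$, there is an open set $A=A^{-1}\subseteq G$, containing the identity, such that $\mu(A)\ge\eta-\varepsilon/\eta$ and $\mathrm{ov}(p,ap)>\varepsilon$ for every $a\in A$.*

*Proof.* There is a function $\varphi$ with values in $[0,1]$ such that $\varphi\,\bar p\le p$ as measures and $\int\varphi\,d\bar p=\eta$. Define
$$\Phi(g)=\int\varphi(x)\varphi(g^{-1}x)\,d\bar p(x)=\iint\varphi(hx)\varphi(g^{-1}hx)\,dh\,d\bar p(x).$$
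The second expression shows that $\Phi$ is continuous, by continuity of translation in $L^2(G)$. Invariance of $\bar p$ gives $\Phi(g^{-1})=\Phi(g)$. The measure $\varphi\cdot(\varphi\circ g^{-1})\,\bar p$ lies below both $p$ and $gp$, so $\mathrm{ov}(p,gp)\ge\Phi(g)$.

Clearly $\Phi\le\eta$, and $\Phi\ge\eta^2$ at the identity. With $\bar\varphi=\int\varphi\circ g\,dg$, we also have
$$\int\Phi\,dg=\int\varphi\bar\varphi\,d\bar p=\int\bar\varphi^2\,d\bar p\ge\eta^2.$$
The set $A=\{\Phi>\varepsilon\}$ therefore satisfies $\eta^2\le\eta\mu(A)+\varepsilon$. ∎

The next lemma is a standard packing argument.

**Lemma 2.** *If $A=A^{-1}$ is open, contains the identity, and has $\mu(A)>1/r$, then $A^N=G$ for some $N\le3/\mu(A)$.*

*Proof.* The subgroup generated by $A$ is open and has measure greater than $1/r$, so it is $G$. Let $a_1\cdots a_L$ be a shortest word for some element. The sets $a_1\cdots a_{3i}A$, for $0\le i\le\lfloor L/3\rfloor$, are disjoint, since an intersection would shorten the word. Hence $(L/3)\mu(A)\le1$. ∎

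**Part (ii).** The condition $m<m_G$ means $\eta>1/r$. Apply Lemma 1 with $\varepsilon=\eta(\eta-1/r)/2$. Then $\mu(A)\ge(\eta+1/r)/2$, and Lemma 2 gives $A^N=G$ with $N\le6/\eta$.

Choose $K\ge1$ with $1/K+\omega(K^{-1/2})\le\varepsilon$. We claim that $\|h_{ga}\|\le K\|h_g\|$ for all $g\in G$ and $a\in A$, with norms in $L^2(p)$. Suppose not, and let $E=\{|h_g|\le\sqrt K\|h_g\|\}$. Markov's inequality gives $p(E^c)\le1/K$. Since $h_g\circ a=h_{ga}$,
$$(ap)(E)\le p\big(|h_{ga}|\le K^{-1/2}\|h_{ga}\|\big)\le\omega(K^{-1/2}).$$
Thus $\mathrm{ov}(p,ap)\le\varepsilon$, a contradiction.

Iterating the claim gives $\|h_g\|\le K^{6/\eta}\|\hat f-f\|$ for every $g$. Minkowski's inequality gives the same bound for $\int h_g\,dg$.

**Part (i).** In the Gaussian model, we may take $\omega(t)=t$ and $K=4/\varepsilon^2$. Apply part (ii) to $f=0$ and $\hat f(x)=w^\top x$. With Theorem 1(ii), this yields $\Psi_G(m)\le(4/\varepsilon^2)^{12/\eta}$ for $m<m_G$.

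Conversely, let $\Gamma$ be an open subgroup of index $r<\infty$, and let $G$ permute the coordinates of $\mathbb R^{G/\Gamma}$. Take $\Sigma=\operatorname{diag}(t,1,\dots,1)$, where the first coordinate is the coset $\Gamma$. Then $p$ is $\Gamma$-invariant, so $\bar p\ge p/r$ and $m(p)\le m_G$. However,
$$H(\Sigma)\ge\frac{\|P_0e_1\|_\Sigma^2}{\|e_1\|_\Sigma^2}\ge\frac{r-1}{r^2t}\longrightarrow\infty\quad\text{as }t\to0.$$
If $r=\infty$, the constraint $m(p)\le m_G=1$ is vacuous, and we let $t\to1$ in the last covariance of Appendix A.2. ∎

### A.4 Lower bounds in Theorem 4

We use a standard fact about centered Gaussians $p,p'$ with covariances $\Sigma,\Sigma'$. If $\Sigma^{-1}\Sigma'$ has eigenvalues $e^{2t_i}$, then
$$\mathcal B:=\int\sqrt{pp'}=\prod_i(\cosh t_i)^{-1/2},\qquad \tfrac12\mathcal B^2\le\mathrm{ov}(p,p')\le\mathcal B. \tag{3}$$

Let $G=SO(q+1)$, with $q\in\{1,2\}$, act on the symmetric tensors in $(\mathbb R^{q+1})^{\otimes2k}$. This space has dimension $d\le Ck^q$. Let $B=\operatorname{diag}(2,1,\dots,1)$, and let $\Sigma$ be the restriction of $(B^2)^{\otimes2k}$. The tensor $s=e_2^{\otimes2k}$ has $\|s\|_\Sigma=1$, while
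$$\|P_0s\|_\Sigma\ge\langle e_1^{\otimes2k},B^{\otimes2k}P_0s\rangle=4^k\int\langle e_1,ge_2\rangle^{2k}\,dg\ge\frac{4^k}{2k+1}.$$
Indeed, the integral is $4^{-k}\binom{2k}k$ for $q=1$ and $1/(2k+1)$ for $q=2$. Hence $\log H(\Sigma)\ge ck$.

Suppose $ge_1$ is within angle $\theta=1/(k\sqrt d)$ of $e_1$. The matrices $B^2$ and $gB^2g^\top$ both dominate $I$ and differ by at most $3\theta$ in operator norm. Each is thus at most $e^{3\theta}$ times the other in the positive semidefinite order. Taking tensor powers shows that $|t_i|\le3k\theta$ for the pair $p,gp$. So $\sum t_i^2\le9$, and (3) gives $\mathrm{ov}(p,gp)\ge c$.

These elements $g$ have measure at least $c\theta^q$. By convexity of total variation,
$$2(1-m(p))\ge\int\mathrm{ov}(p,gp)\,dg\ge c\,k^{-q(q+2)/2}.$$
For $m$ close to one, we can therefore ensure $m(p)\le m$ with $k\ge c(1-m)^{-2/(q(q+2))}$. Theorem 1(ii) gives the two lower bounds. ∎

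### A.5 Upper bounds in Theorem 4

Assume $\eta\le1/2$. The argument of Appendix A.3, with $r=\infty$, $\varepsilon=\eta^2/2$ and $K=4/\varepsilon^2$, gives an open symmetric set $A$ with $\mu(A)\ge\eta/2$. Every $a\in A$ satisfies $\mathrm{ov}(p,ap)>\varepsilon$ and $\|aw\|_\Sigma\le K\|w\|_\Sigma$ for all $w$.

We first show that $\Sigma$ is close to an invariant covariance, which limits the volume that vectors of bounded $\Sigma$-norm can span. We then use this limit to replace $P_0$, on a given pair of vectors, by a polynomial of low degree.

#### A.5.1 A volume inequality

For $SO(2)$, Lemma 2 gives $A^N=G$ with $N\le6/\eta$. For $SO(3)$, we use the following result.

**Fact 1** (Jing et al., 2023, Theorem 1.1). *For every $\zeta>0$ there is $c_\zeta>0$ such that every nonempty open $A\subseteq SO(3)$ with $\mu(A)<c_\zeta$ satisfies $\mu(A^2)>(4-\zeta)\mu(A)$.*

Squaring $A$ at most $\lceil\log_{4-\zeta}(2/\eta)\rceil$ times gives a set of measure at least $c_\zeta$, to which we apply Lemma 2. Since $\zeta$ is arbitrary, $A^N=SO(3)$ with $N\le\eta^{-1/2-o(1)}$, uniformly in $A$.

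In the notation of (3), let $\operatorname{dist}(\Sigma,\Sigma')=(\sum t_i^2)^{1/2}$. This is the affine-invariant metric on positive definite matrices. It is complete and nonpositively curved, so every bounded set has a unique circumcenter (Bridson & Haefliger, 1999, II.2.7 and II.10).

The function $t\mapsto\log\cosh\sqrt t$ is concave and vanishes at zero, so it is subadditive. For $a\in A$, (3) then gives
$$\cosh\operatorname{dist}(\Sigma,a\Sigma a^\top)\le\prod_i\cosh t_i\le\varepsilon^{-2}.$$
Each $a\in A$ thus moves $\Sigma$ by at most $\log K$, and the whole orbit lies within $D:=N\log K$ of $\Sigma$. The circumcenter $\Sigma_*$ of the orbit is invariant and is also within $D$ of $\Sigma$.

Since $\Sigma_*$ commutes with $G$, replacing $\Sigma$ by $\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}$ preserves the $\Sigma$-operator norms of $P_0$ and of every $g$. We may therefore assume that
$$\Sigma=e^{2X},\qquad\|X\|_F\le D,\qquad 1\le D\le\begin{cases}\eta^{-1-o(1)}&\text{for }SO(2),\\ \eta^{-1/2-o(1)}&\text{for }SO(3).\end{cases}$$

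Complexify the representation, and define the mutually dual norms $\|w\|_\pm=|e^{\pm X}w|$. Since $A$ is symmetric, each $a\in A$ has operator norm at most $K$ in both. Our goal is to bound
$$\sqrt{H(\Sigma)}=\sup\big\{|\langle\xi,P_0s\rangle|:\ \|s\|_+=\|\xi\|_-=1\big\}.$$
Fix such a pair $s,\xi$.

Let $\operatorname{vol}$ denote the square root of the Euclidean Gram determinant. Any $j$ singular values of $e^{\mp X}$ have product at most $e^{\sqrt jD}$, by Cauchy–Schwarz. Hadamard's inequality then gives, for either sign,
$$\operatorname{vol}(w_1,\dots,w_j)\le e^{\sqrt j\,D}\prod_{i=1}^j\|w_i\|_\pm. \tag{4}$$
We will also use that orthogonal projections do not increase volume.

#### A.5.2 Planar rotations

Let $T=\mu(A)^{-1}\int_Aa\,da$. This operator is self-adjoint, is the identity on $V_0$, and has $\|T\|_\pm\le K$. Its eigenvalues on $V_\perp$ are averages of $\cos(j\theta)$ over $\theta\in A$, for integers $j\ne0$. Since $j\theta$ is uniform when $\theta$ is, these averages are at most
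$$\frac{\sin(\pi\mu(A))}{\pi\mu(A)}\le1-\mu(A)^2.$$
They thus lie in $[-1,1-\gamma]$, where $\gamma=\eta^2/4$.

Fix $k\ge1$ and let $s_\perp=s-P_0s$. By (4),
$$\operatorname{vol}(s_\perp,Ts_\perp,\dots,T^{k-1}s_\perp)\le\operatorname{vol}(s,Ts,\dots,T^{k-1}s)\le e^{\sqrt kD}K^{k^2}.$$
By Gram–Schmidt, the left side is the product over $0\le j<k$ of $\min|F(T)s_\perp|$, where $F$ ranges over monic polynomials of degree $j$. So some monic $F$ of degree less than $k$ has
$$|F(T)s_\perp|\le W:=e^{D/\sqrt k}K^k.$$
Moving each root of $F$ to the nearest point of $[-1,1-\gamma]$ does not increase $|F|$ on that interval. We may thus assume that all roots lie there. Then $F(1)\ge\gamma^k$ and $\|F(T)s\|_+\le(K+1)^k$.

Construct $\tilde F$ for $\xi$ in the same way, using $\|\cdot\|_-$. The identity
$$\langle\tilde F(T)\xi,F(T)s\rangle=\tilde F(1)F(1)\langle\xi,P_0s\rangle+\langle\tilde F(T)\xi_\perp,F(T)s_\perp\rangle$$
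gives $|\langle\xi,P_0s\rangle|\le\gamma^{-2k}\big((K+1)^{2k}+W^2\big)$. Taking $k=\lceil D^{2/3}\rceil$, we conclude that
$$\log H(\Sigma)\le CD^{2/3}\log(1/\eta)\le\eta^{-2/3-o(1)}.$$

#### A.5.3 Spatial rotations

Here irreducible representations have growing dimension, which lets us apply (4) to $k^2$ vectors instead of $k$.

Let $P_l$ be the orthogonal projection onto the isotypic component of spin $l$. For a right-handed orthonormal frame, let $J_1,J_2,J_3$ be the self-adjoint rotation generators. The Casimir operator $\Omega=J_1^2+J_2^2+J_3^2$ acts on the spin-$l$ component as $c_l=l(l+1)$. On that component, $J_3$ has eigenvalues (weights) $-l,\dots,l$. The operator $L=J_1-iJ_2$ lowers the weight by one, and $|Lw|\ge|w|$ for every weight vector $w$ of weight greater than $-l$.

**Step 1: $A^4$ contains a ball.** Let $\chi=\mathbf 1_A/\mu(A)$. Its Fourier coefficients $\hat\chi_l$ at the irreducible representations $\pi_l$ are self-adjoint, and Plancherel's formula gives $\sum_l(2l+1)\|\hat\chi_l\|_F^2=1/\mu(A)$. The fourfold convolution
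$$\chi^{*4}(g)=\sum_l(2l+1)\operatorname{Tr}\big(\hat\chi_l^4\pi_l(g)\big)$$
is at least one at the identity. If $g$ is a rotation by angle $\theta$, then $\|\pi_l(g)-I\|\le l\theta$. Hence
$$\chi^{*4}(g)\ge1-\theta\sum_ll(2l+1)\|\hat\chi_l\|_F^4\ge1-\frac{\theta}{2\mu(A)^2}.$$
So every rotation by an angle at most $\eta^2/4$ lies in $A^4$, and has operator norm at most $K^4$ in both $\|\cdot\|_+$ and $\|\cdot\|_-$.

**Step 2: smoothing.** By rescaling a radial bump function, choose a smooth conjugation-invariant probability density $\psi$ supported in this ball, with $\int|\nabla\psi|\,dg\le C/\eta^2$. Let $T=\int\psi(g)\,g\,dg$. Then $T$ commutes with $G$, and $TP_0=P_0$.

For a rotation $R_t$ about any axis, $R_tT=\int\psi(R_t^{-1}g)\,g\,dg$. Differentiating at $t=0$ shows that the generator $J$ of that axis satisfies
$$\|T\|_\pm,\ \|JT\|_\pm\le M:=CK^4/\eta^2.$$
Fix $k\ge1$, and put $s'=T^{9k}s$, $\xi'=T^{9k}\xi$ and $Q=200M^9$. Let $Y$ be a noncommutative polynomial in the generators, of degree at most $9k$, whose coefficients have absolute sum at most $200^k$. Pairing each generator with a factor of $T$ gives
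$$\|Ys'\|_+,\ \|Y\xi'\|_-\le Q^k. \tag{5}$$

**Step 3: few spins are large.** Put $W=e^{D/k}Q^k$. We claim that, with at most $k-1$ exceptions, all $l\ge k$ satisfy
$$c_l^{2k}\,|P_ls'|\le W. \tag{6}$$
Suppose instead that (6) fails on a set $\Lambda$ of $k$ such spins.

Fix $l\in\Lambda$. By Schur's lemma, the projection onto weight $l$ within the spin-$l$ component, averaged over frames, is $P_l/(2l+1)$. We can therefore choose a frame, depending on $l$, in which the weight-$l$ part $y_l$ of $P_ls'$ satisfies
$$|y_l|\ge\frac{|P_ls'|}{\sqrt{2l+1}}\ge\frac{|P_ls'|}{c_l}.$$
Let $L_l$ be the lowering operator of this frame. For $l\in\Lambda$ and $0\le j<k$, define
$$w_{l,j}=L_l^{\,j}\,\Omega^{3k}\prod_{l'\in\Lambda\setminus\{l\}}\big(1-\Omega/c_{l'}\big)\,s'.$$
The operator here has degree at most $9k$ and coefficient sum at most $(2\cdot3^3\cdot\frac52)^k\le200^k$. By (4) and (5), these $k^2$ vectors have volume at most $e^{kD}Q^{k^3}=W^{k^2}$.

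Now project them onto the spins in $\Lambda$. The vector $w_{l,j}$ becomes $f_lL_l^{\,j}P_ls'$, where
$$f_l=c_l^{3k}\prod_{l'\in\Lambda\setminus\{l\}}(1-c_l/c_{l'}).$$
For distinct $l,l'\ge1$, we have $|1-c_l/c_{l'}|\ge2/(l+2)\ge1/c_l$. Thus $|f_l|\ge c_l^{2k+1}$.

Projected vectors with different $l$ are orthogonal. For fixed $l$, the vector $L_l^{\,j}P_ls'$ has only weights at most $l-j$. Its weight-$(l-j)$ part is $L_l^{\,j}y_l$, which has norm at least $|y_l|$ because $j<k\le l$. Its distance from the span of the vectors with larger $j$ is therefore at least $|y_l|$. The projected volume is consequently at least
$$\prod_{l\in\Lambda}\big(|f_l|\,|y_l|\big)^k\ge\prod_{l\in\Lambda}\big(c_l^{2k}|P_ls'|\big)^k>W^{k^2}.$$
This contradiction proves the claim. The same argument with $\|\cdot\|_-$ proves it for $\xi'$.

**Step 4: removing the large spins.** Let $\mathcal L$ consist of $1,\dots,k-1$ and the exceptional spins of $s'$ and $\xi'$, so that $|\mathcal L|\le3k$. Set
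$$F(t)=\prod_{l\in\mathcal L}(1-t/c_l).$$
Then $F(0)=1$, and $|F(c_l)|\le c_l^{3k}$ for $l\ge1$. Decomposing by spin gives
$$\langle\xi',F(\Omega)s'\rangle=\langle\xi,P_0s\rangle+\sum_{l\ge1,\ l\notin\mathcal L}F(c_l)\langle P_l\xi',P_ls'\rangle.$$
By (5), the left side has modulus at most $Q^{2k}\le W^2$. By (6), the sum has modulus at most $W^2\sum_{l\ge1}c_l^{-k}\le W^2$. Hence
$$|\langle\xi,P_0s\rangle|\le2W^2=2e^{2D/k}Q^{2k}.$$
Since $\log Q\le C\log(1/\eta)$, the choice $k=\lceil\sqrt D\rceil$ gives
$$\log H(\Sigma)\le C\sqrt D\,\log(1/\eta)\le\eta^{-1/4-o(1)}.$$
The bounds for both groups are uniform in the representation and the covariance. Together with Theorem 1(ii) and Appendix A.4, they prove Theorem 4. ∎
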